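\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\q}{\boldsymbol q}
\newcommand{\Q}{\boldsymbol Q}
\newcommand{\br}{\boldsymbol r}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\title{A short proof of the chi-square limit for a two-sample homogeneity test with callback data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Callback data make it possible to compare two distributions under nonignorable nonresponse. Wang, Yu, Wang and Li proposed an empirical likelihood ratio test for this purpose and showed that its null limit is chi-square. We give a short, self-contained proof of this limit. Two changes of variables split the constrained likelihood exactly into a parametric conditional likelihood and the empirical likelihood of a bivariate mean. The limit then follows from one orthogonal projection, with no Lagrange multiplier equations and no partitioned inverses. The proof treats the global maxima under three explicit conditions. Identifiability, nonsingularity of the information and consistency are derived rather than assumed.
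\end{abstract}

\noindent\textbf{Keywords:} Callback data; Conditional likelihood; Density ratio model; Empirical likelihood; Wilks' theorem

\section{Introduction}

Comparing two populations from survey data is difficult when the chance of responding depends on the outcome. The respondents may then differ between the two samples even though the populations agree. Records of the attempt at which each unit responds, known as callback data, allow this bias to be removed.

For a single population, Alho \cite{Alho} modelled the successive attempts by logistic regressions with a common slope and used the likelihood conditional on response. Qin and Follmann \cite{QF} developed the full semiparametric likelihood, Wang et al.\ \cite{WWYL} applied it to inequality measures, and Miao et al.\ \cite{Miao} proved identification in a much larger model. For two populations, Wang, Yu, Wang and Li \cite{WYWL} joined Alho's model to the density ratio model (DRM). Their main theorem states that the empirical likelihood ratio (ELR) statistic for homogeneity has a chi-square null limit.

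Such limits are usually derived in the manner of Qin and Lawless \cite{QL}; see \cite{YLW} for the DRM. One attaches a multiplier to each constraint, expands jointly in the parameters and multipliers, and reduces the result through identities between partitioned matrices. The present constraints are poorly suited to this method. One becomes redundant under the null hypothesis, and two others then coincide if the response mechanisms agree.

In this paper, we simplify the likelihood before expanding it. The proof has three ingredients. First, an exact reduction leaves a conditional likelihood and two moment constraints. Their covariance matrix is always nonsingular, and they are uncorrelated with the conditional score. Second, two explicit bounds give the quadratic expansion of the empirical likelihood, so no multiplier has to be solved for. Third, one identity for the first two attempts gives both nonsingularity of the information and the identification needed for consistency.

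Several of these ideas have earlier sources. Treating the sample label as a logistic response is the case-control device of \cite{PP,QZ97}; see \cite{SW} for outcome-dependent sampling. Factorisations into conditional and empirical likelihoods appear in \cite{QF,QZ05}, and Wilks-type theorems for products of parametric and empirical likelihoods in \cite{Qin00,HMV}. Our upper bound uses the weights of Euclidean likelihood \cite{Owen}. The identity for the first two attempts, and its use through monotonicity, are due to Miao et al.\ \cite{Miao}. The Hellinger bound in Section~\ref{sec:loc} is a standard technique \cite{WS}. Our contribution is the exact reduction for this model and the proof built on it.

The theorem in \cite{WYWL} refers to Conditions C1--C8. These conditions and the original proof are in a supplement that is not part of the arXiv text and that we have not seen. We therefore state our own conditions, and we cannot certify that C1--C8 imply them. For the same reason, the comparison of methods above is with the standard approach. The model, the statistic and the conclusion are exactly those of \cite{WYWL}, and no result of that paper is used.

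Section~\ref{sec:setup} states the theorem and Section~\ref{sec:red} gives the reduction. Section~\ref{sec:lim} derives the limit, using a localisation result proved in Section~\ref{sec:loc}. Section~\ref{sec:end} closes with a brief discussion.

\section{Problem Setup and Main Result}\label{sec:setup}

\subsection{Problem setup}

Two independent random samples, of sizes $N_0$ and $N_1$, have outcome distributions $F_0$ and $F_1$. Number the units $j=1,\dots,N$, where $N=N_0+N_1$. Unit $j$ has a fixed sample label $G_j\in\{0,1\}$ and an outcome $Y_j$, and is contacted at most $m\ge2$ times. Let $D_j$ be the attempt at which it responds, with $D_j=m+1$ if it never does. The outcome is observed when $\Delta_j=I(D_j\le m)$ equals one. Write $\cR$ for the set of respondents and $M_i$ for the number of nonrespondents in sample $i$.

Let $\sigma(x)=e^x/(1+e^x)$ and $\varphi_i=(\alpha_{i1},\dots,\alpha_{im},\beta_i)$. In Alho's model, a unit of sample $i$ with outcome $y$ has $D=k$ with probability
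\[
\rho_k(y;\varphi_i)=\sigma\{\alpha_{ik}+\beta_i^\top\br(y)\}\prod_{l<k}\sigma\{-\alpha_{il}-\beta_i^\top\br(y)\},\qquad k=1,\dots,m+1,
\]
where the first factor is omitted for $k=m+1$. Its response probability is $\rho=\sum_{k\le m}\rho_k$. The DRM is $dF_1=\exp(\theta^\top\Q)\,dF_0$, where $\theta=(\theta_0,\theta_1)$ and $\Q=(1,\q^\top)^\top$. The bases $\br$ and $\q$ are given, and $\q$ has dimension $q$.

With $\varphi=(\varphi_0,\varphi_1)$ and $\psi=(\theta,\varphi,\eta,p)$, the log empirical likelihood of \cite{WYWL} is
\[
\ell(\psi)=\sum_{j\in\cR}\big\{\log\rho_{D_j}(Y_j;\varphi_{G_j})+\log p_j+G_j\theta^\top\Q(Y_j)\big\}+\sum_{i=0}^1M_i\log(1-\eta_i).
\]
It is maximised over the set $\cC$ defined by $p_j>0$ and
\[
\sum_{j\in\cR}p_je^{i\theta^\top\Q(Y_j)}=1,\qquad
\sum_{j\in\cR}p_je^{i\theta^\top\Q(Y_j)}\rho(Y_j;\varphi_i)=\eta_i,\qquad i=0,1.
\]
The ELR statistic for $H_0:F_0=F_1$ is $R_N=2\{\sup_{\cC}\ell-\sup_{\cC,\,\theta=0}\ell\}$.

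\subsection{Main result}

Under $H_0$, let $F$ be the common distribution and $\varphi^*$ the true callback parameter. Write $|\cdot|$ for the Euclidean norm and $K=1+|\q|+|\br|$. We use the following conditions.
\begin{itemize}
\item[A1.] $N_1/N\to\omega\in(0,1)$.
\item[A2.] The components of $(1,\q^\top)$ are linearly independent under $F$, and so are those of $(1,\br^\top)$.
\item[A3.] For $i=0,1$, $\int K^2(y)/\rho(y;\varphi_i)\,dF(y)<\infty$ for each $\varphi_i$ in a neighbourhood of $\varphi_i^*$.
\end{itemize}

\begin{theorem}\label{thm}
If $H_0$ and A1--A3 hold, then $R_N\to\chi^2_q$ in distribution as $N\to\infty$.
\end{theorem}

Three points about the scope deserve mention. First, the suprema are global, and no compact parameter space is imposed. Second, $F$ may be discrete, the response mechanisms may be equal or unequal, ignorable or not, and $\rho$ need not be bounded away from zero. Third, A2 only excludes redundant basis functions, so the substantive restriction is A3. It holds in all the null models simulated in \cite{WYWL}, where $\br(y)=\log y$ and $1/\rho$ is at most a multiple of $1+y$ near the true parameter. A further weakening is given at the end of Section~\ref{sec:loc}.

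\section{Reduction of the Likelihood}\label{sec:red}

We regard the samples as initial segments of two independent i.i.d.\ sequences. Almost surely every value of $(G,D)$ occurs once $N$ is large, and we assume this from now on.

Let $\xi=(\gamma,\theta_1,\varphi)\in\mathbb R^d$, where $\gamma$ is a free intercept, and let $\cN$ be the subspace $\{\theta_1=0\}$. Define the following functions of $(y;\xi)$:
\begin{gather*}
\tau_1=1-\tau_0=\sigma\{\gamma+\theta_1^\top\q(y)\},\qquad f_{ik}=\tau_i\,\rho_k(y;\varphi_i),\qquad a=\sum_{i=0}^1\sum_{k=1}^mf_{ik},\\
c_{ik}=f_{ik}/a\quad(k\le m),\qquad h_i=f_{i,m+1}/a.
\end{gather*}
Thus $f$ models $(G,D)$ given $Y$ in the pooled sample, $a$ is the pooled response probability, and $c$ models $(G,D)$ given $Y$ and response. Put
\[
\ell_c(\xi)=\sum_{j\in\cR}\log c_{G_jD_j}(Y_j;\xi),\qquad
Z_j(\xi)=\big(\Delta_jh_i(Y_j;\xi)-(1-\Delta_j)I(G_j=i)\big)_{i=0,1}.
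\]
Call $u\in(0,\infty)^N$ \emph{feasible} for $\xi$ if $\sum_ju_jZ_j(\xi)=0$. With $\phi(x)=x-1-\log x\ge0$, set
\[
T(u)=\sum_{j=1}^N\phi(u_j),\qquad \cE(\xi)=\inf\{T(u):u\text{ feasible for }\xi\},\qquad L=\ell_c-\cE.
\]

\begin{proposition}\label{prop:red}
We have $R_N=2\{\sup_{\mathbb R^d}L-\sup_{\cN}L\}$. For each $\varphi$, the function $\gamma\mapsto L(\gamma,0,\varphi)$ is maximised at $\gamma_N=\log(N_1/N_0)$.
\end{proposition}

\begin{proof}
For positive masses $w=(w_j)_{j\in\cR}$ with sum one, let $x_i=\sum_{j\in\cR}w_jf_{i,m+1}(Y_j)$ and
\begin{equation}\label{eq:pool}
\ell^\circ(\xi,w)=\sum_{j\in\cR}\log\{Nw_jf_{G_jD_j}(Y_j)\}+\sum_{i=0}^1M_i\log(Nx_i/M_i).
\end{equation}
The first change of variables is Bayes's rule. With $\lambda_0=1-\lambda_1$, the relations
\[
w_j\tau_i(Y_j)=\lambda_ip_je^{i\theta^\top\Q(Y_j)},\qquad \gamma=\theta_0+\log(\lambda_1/\lambda_0)
\]
define a bijection between the pairs $(\xi,w)$ and the pairs $(\psi,\lambda_1)\in\cC\times(0,1)$. Indeed, summing over $j$ recovers $\lambda_i$, and summing over $i$ recovers $w_j$. Since $x_i=\lambda_i(1-\eta_i)$,
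\begin{equation}\label{eq:bayes}
\ell^\circ(\xi,w)=\ell(\psi)+N_0\log\lambda_0+N_1\log\lambda_1+\text{constant}.
\end{equation}

The second change of variables is
\begin{equation}\label{eq:u}
u_j=Nw_ja(Y_j)\quad(j\in\cR),\qquad u_j=Nx_i/M_i\quad(j\notin\cR,\ G_j=i).
\end{equation}
Because $1/a=1+h_0+h_1$, it maps the vectors $w$ onto the feasible $u$ that have sum $N$ and are constant over the nonrespondents of each sample. For these,
\[
\ell^\circ(\xi,w)=\ell_c(\xi)+\sum_j\log u_j=\ell_c(\xi)-T(u).
\]
Any feasible $u$ can be brought to this form by averaging over the nonrespondents of each sample and then rescaling to sum $N$. Neither operation increases $T$. Hence $L(\xi)=\sup_w\ell^\circ(\xi,w)$.

On $\cC$, $\theta_1=0$ forces $\theta_0=0$, so \eqref{eq:bayes} gives the first claim. When $\theta_1=0$ we have $p=w$ and $\lambda_1=\sigma(\gamma)$, so \eqref{eq:bayes} also gives the second.
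\end{proof}

The callback model has two further properties that we need. Let $o_i=\exp\{\alpha_{i1}+\beta_i^\top\br(y)\}$ be the odds of response at the first attempt, and let $\kappa_i=\exp(\alpha_{i1}-\alpha_{i2})$. Direct substitution gives, as in \cite{Miao},
\begin{equation}\label{eq:key}
o_i=\frac{c_{i1}}{c_{i2}}-\kappa_i,\qquad h_i=\frac{c_{i1}}{o_i}-\sum_{k=2}^mc_{ik}.
\end{equation}
Thus, once $c$ is fixed, $h_i$ is strictly increasing in the single number $\kappa_i$. Also, $(c,h)=f/a$ determines all the linear predictors, because
\begin{equation}\label{eq:pred}
\gamma+\theta_1^\top\q=\log\frac{\sum_kf_{1k}}{\sum_kf_{0k}},\qquad
\alpha_{ik}+\beta_i^\top\br=\log\frac{f_{ik}}{\sum_{l>k}f_{il}}.
\end{equation}

\section{Limiting Distribution}\label{sec:lim}

\subsection{Notation and the information matrix}

Let $P_i$ be the law of $O=(G,Y,D)$ in sample $i$, and write $P_ig$ for the expectation of $g(O)$. Set
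\[
P_N=(N_0P_0+N_1P_1)/N,\qquad \xi_N=(\gamma_N,0,\varphi^*),
\]
and let $P$ and $\xi^*$ be their limits. Under $P_N$, we have $Y\sim F$, and $f(Y;\xi_N)$ is the conditional law of $(G,D)$. The same holds for $P$ and $\xi^*$. A star denotes evaluation at $\xi^*$, and $C$ is a constant that may change between occurrences.

Besides the central limit theorem, we use two textbook facts, each applied to the two samples separately; see \cite[Example~19.8]{vdV} and \cite[Lemma~11.2]{Owen}.
\begin{itemize}
\item[(L1)] If $g(O;\xi)$ is continuous in $\xi$ on a compact metric space and has an integrable envelope, then almost surely $N^{-1}\sum_jg(O_j;\xi)$ converges uniformly to the continuous function $Pg(\cdot\,;\xi)$.
\item[(L2)] If $P|X|^\nu<\infty$ for some $\nu>0$, then $\max_j|X(O_j)|=o(N^{1/\nu})$ almost surely.
\end{itemize}

Each $f_{ik}$ is a product of logistic factors, so for $g=f_{ik}$ and all $\xi$,
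\begin{equation}\label{eq:der}
|\partial_\gamma\log g|\le C,\qquad|\nabla\log g|\le CK,\qquad|\nabla^2\log g|\le CK^2.
\end{equation}
These bounds are preserved under sums and ratios of positive functions, so they also hold for $a$, $c_{ik}$ and $h_i$. Until Section~\ref{sec:loc}, the only consequences of A3 that we use are
\begin{equation}\label{eq:min}
\int K^2\,dF<\infty,\qquad\int\frac{dF}{a^*}<\infty.
\end{equation}

Let $s=\Delta\nabla\log c_{GD}(Y;\xi)$ be the conditional score. At $\xi^*$, define
\[
J=Pss^\top,\qquad B=P\,\partial Z/\partial\xi^\top,\qquad\Sigma=PZZ^\top,\qquad\Omega=J+B^\top\Sigma^{-1}B.
\]
These are finite by \eqref{eq:der}, \eqref{eq:min} and $ah_i\le1$. The nonrespondents contribute a positive diagonal matrix to $\Sigma$, so $\Sigma$ is invertible.

By the definition of $h_i$, $PZ^*=0$. The score $s^*$ vanishes for nonrespondents and has mean zero given $Y$ and response, while for respondents $Z^*$ depends on $Y$ alone. Hence
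\begin{equation}\label{eq:orth}
Ps^*=0,\qquad Ps^*Z^{*\top}=0,\qquad J=-P\Delta\nabla^2\log c^*_{GD},
\end{equation}
the last by differentiating $\sum_{i,k}c_{ik}=1$ twice. In the same way,
\[
U_N=N^{-1/2}\sum_js_j(\xi_N),\qquad V_N=N^{-1/2}\sum_jZ_j(\xi_N)
\]
have mean zero. Their variances are bounded, so both are $O_p(1)$.

\begin{lemma}\label{lem:pd}
The matrix $\Omega$ is positive definite.
\end{lemma}

\begin{proof}
Suppose $t^\top\Omega t=0$, and let a dot denote the derivative at $\xi^*$ in the direction $t$. From $t^\top Jt=0$ we get $\dot c=0$ $F$-almost everywhere, so \eqref{eq:key} gives $\dot h_i=\dot\kappa_ic_{i1}/o_i^2$. From $Bt=0$ we get $P\Delta\dot h_i=0$. Thus $\dot\kappa_i=0$ and $\dot h=0$. Now \eqref{eq:pred} and A2 give $t=0$.
\end{proof}

\subsection{Quadratic expansion}

\begin{proposition}\label{prop:exp}
Let $S_N=U_N-B^\top\Sigma^{-1}V_N$. Then $\cE(\xi_N)=O_p(1)$ and, uniformly for $t$ in any bounded set,
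\[
L(\xi_N+N^{-1/2}t)-L(\xi_N)=t^\top S_N-\tfrac12t^\top\Omega t+o_p(1).
\]
\end{proposition}

\begin{proof}
Write $\xi=\xi_N+N^{-1/2}t$. By Taylor's formula, (L1) and \eqref{eq:orth}, almost surely
\begin{equation}\label{eq:lc}
\ell_c(\xi)-\ell_c(\xi_N)=t^\top U_N-\tfrac12t^\top Jt+o(1)|t|^2,
\end{equation}
uniformly over any sequence of sets of $\xi$ shrinking to $\xi^*$.

Now let $t$ be bounded and abbreviate $Z_j=Z_j(\xi)$. Since $\max_jK(Y_j)=o(N^{1/2})$, \eqref{eq:der} shows that $h_i(Y_j;\xi)/h_i^*(Y_j)\to1$ uniformly in $j$ and $t$. Therefore
\[
\max_j|Z_j|=o(N^{1/2}),\qquad N^{-1}\sum_jZ_jZ_j^\top\to\Sigma,\qquad N^{-1/2}\sum_jZ_j=V_N+Bt+o(1).
\]
For the last relation, write $\nabla h_i=h_i\nabla\log h_i$ and apply (L1) to $\Delta h_i^*\nabla\log h_i$, which has the integrable envelope $C\Delta h_i^*K$.

Put $z_j=Z_j^\top(\sum_lZ_lZ_l^\top)^{-1}\sum_lZ_l$. Then $\max_j|z_j|=o_p(1)$ and
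\[
\sum_jz_j=\sum_jz_j^2=(V_N+Bt)^\top\Sigma^{-1}(V_N+Bt)+o_p(1).
\]
When $\max_j|z_j|<1$, the weights $1-z_j$ are feasible. Moreover, every feasible $u$ has $\sum_ju_jz_j=0$, and so $T(u)=\sum_j\phi\{u_j(1+z_j)\}+\sum_j\log(1+z_j)$. Hence
\[
\sum_j\log(1+z_j)\le\cE(\xi)\le\sum_j\phi(1-z_j).
\]
Both bounds equal $\frac12\sum_jz_j^2+O(\sum_j|z_j|^3)$. Thus $\cE(\xi)=\frac12(V_N+Bt)^\top\Sigma^{-1}(V_N+Bt)+o_p(1)$, and \eqref{eq:lc} completes the proof.
\end{proof}

The next result, proved in Section~\ref{sec:loc}, shows that this local expansion governs the global maxima.

\begin{proposition}\label{prop:loc}
We have $\sup\{|\xi-\xi_N|:L(\xi)\ge L(\xi_N)\}=O_p(N^{-1/2})$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm}}

Since $\xi_N\in\cN$, Proposition~\ref{prop:loc} confines both suprema in Proposition~\ref{prop:red} to $t=O_p(1)$. The maximisers of the quadratic in Proposition~\ref{prop:exp}, over $\mathbb R^d$ and over $\cN$, are also $O_p(1)$. Completing the square gives
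\[
R_N=\min_{t\in\cN}|\Omega^{-1/2}S_N-\Omega^{1/2}t|^2+o_p(1)=|\Pi\Omega^{-1/2}S_N|^2+o_p(1),
\]
where $\Pi$ is the orthogonal projection onto $(\Omega^{1/2}\cN)^\perp$. It has rank $q$.

Let $\zeta=s-B^\top\Sigma^{-1}Z$. By \eqref{eq:orth}, $\zeta^*$ has covariance $\Omega$ under $P$. By dominated convergence, $\zeta(\xi_N)\to\zeta^*$ in $L^2(P)$. As $S_N$ has mean zero, the central limit theorem in each sample gives a normal limit with the within-sample covariance:
\[
S_N\xrightarrow{d}\mathrm N(0,\Omega-vv^\top),\qquad v=\{\omega(1-\omega)\}^{1/2}(P_1\zeta^*-P_0\zeta^*).
\]

It remains to see that the projection removes $v$. Let $e\in\cN$ be the coordinate vector of $\gamma$. Since $\gamma_N$ maximises $L(\gamma,0,\varphi^*)$, Proposition~\ref{prop:exp} with $t=\pm\epsilon e$ gives $|e^\top S_N|\le\frac12\epsilon\,e^\top\Omega e+o_p(1)$ for every $\epsilon>0$. Thus $e^\top S_N=o_p(1)$, which forces $(\Omega-vv^\top)e=0$. As $\Omega e\ne0$, the vector $v$ is a multiple of $\Omega e$, and so $\Pi\Omega^{-1/2}v=0$. Hence $\Pi\Omega^{-1/2}S_N\xrightarrow{d}\mathrm N(0,\Pi)$ and $R_N\xrightarrow{d}\chi_q^2$. \qed

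\section{Localisation of the Maxima}\label{sec:loc}

We now prove Proposition~\ref{prop:loc}. Let $\cA_N$ be the set of pairs $(\xi,u)$, with $u$ of the form \eqref{eq:u}, such that
\begin{equation}\label{eq:A}
\ell_c(\xi)-T(u)\ge\ell_c(\xi_N)-\log N.
\end{equation}
Statements about $\cA_N$ below hold almost surely, for large $N$, uniformly over $\cA_N$. Constants may depend on the realisation.

\medskip\noindent\emph{Step 1: a crude bound on $\xi$.}
The left side of \eqref{eq:A} equals \eqref{eq:pool}, and the right side is at least $-CN$. Applying $\log x\le x$ to $Nw_j$ and $N/M_i$, we obtain
\begin{equation}\label{eq:crude}
\sum_{j\in\cR}\{-\log f_{G_jD_j}(Y_j)\}+\sum_iM_i(-\log x_i)\le CN,
\end{equation}
in which every term is nonnegative.

Let $\xi'$ be $\xi$ without $\alpha_{0m}$ and $\alpha_{1m}$. Let $g(O;\xi')$ be $\Delta$ times the sum of $\max(-x,0)$ over the factors $\sigma(x)$ of $f_{GD}(Y)$ that involve only $\xi'$. Then $g\le-\Delta\log f_{GD}$, and $g$ is positively homogeneous in $\xi'$. If $\xi'\ne0$, then by A2 and $m\ge2$ one of the predictors involving only $\xi'$ is nonzero with positive probability. That predictor occurs with both signs among the $f_{ik}$ with $k\le m$, so $Pg>0$. Now (L1) on the unit sphere and \eqref{eq:crude} give $|\xi'|\le C$.

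In \eqref{eq:crude}, a single respondent with $(G,D)=(i,m)$ gives $\alpha_{im}\ge-CN$. The bound $x_i\le\max_j\exp\{-\alpha_{im}-\beta_i^\top\br(Y_j)\}$ and (L2) give $\alpha_{im}\le CN$. Hence $|\xi|\le N^2$.

\medskip\noindent\emph{Step 2: the weights are close to one.}
Define
\[
H_N(\xi)=\frac12\int a(y;\xi_N)\sum_{i,\,k\le m}\big\{c_{ik}^{1/2}(y;\xi)-c_{ik}^{1/2}(y;\xi_N)\big\}^2\,dF(y).
\]
For fixed $\xi$, independence and $x\le e^{x-1}$ give
$\mathbb E\exp[\{\ell_c(\xi)-\ell_c(\xi_N)\}/2]\le\exp\{-NH_N(\xi)\}$.
By Markov's inequality,
\[
\Pr\{\ell_c(\xi)-\ell_c(\xi_N)+2NH_N(\xi)>2(3d+2)\log N\}\le N^{-3d-2}.
\]
Sum this over the $O(N^{3d})$ points of $N^{-1}\mathbb Z^d$ with $|\xi|\le N^2$ and apply the Borel--Cantelli lemma. By \eqref{eq:der}, $\ell_c$ and $NH_N$ are Lipschitz with constant $CN$, so the resulting bound extends from the grid to the ball. With \eqref{eq:A}, this yields
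\begin{equation}\label{eq:log}
T(u)+2NH_N(\xi)\le C\log N\quad\text{on }\cA_N.
\end{equation}

Since $\phi(x)\ge(\sqrt x-1)^2$, we have $|x-1|\le\phi(x)+2\phi(x)^{1/2}$. For $X_j=X(O_j)\ge0$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cs}
\sum_j|u_j-1|X_j\le T(u)\max_jX_j+2\Big\{T(u)\sum_jX_j^2\Big\}^{1/2}.
\end{equation}
If $PX^\nu<\infty$ for some $\nu>1$, the right side is $o(N)$, by \eqref{eq:log}, (L2) and $\sum_jX_j^2\le\max_jX_j\sum_jX_j$. For such envelopes, therefore, (L1) remains true on $\cA_N$ when its $j$th term is multiplied by $u_j$. We call this the \emph{weighted law}.

\medskip\noindent\emph{Step 3: consistency.}
We first extract an envelope from A3. Since $\rho(y;\varphi_i)\le Ce^{\beta_i^\top\br(y)}$, the function $K^2e^{-\beta^\top\br}$ is $F$-integrable for $\beta$ in a small cube centred at $\beta_i^*$. So is its maximum over the cube, which is attained at a vertex. For small $\epsilon>0$ and $\nu\in(1,2)$ close to one, the cube contains $\nu\beta$ whenever $|\beta-\beta_i^*|\le\epsilon$. Hence
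\begin{equation}\label{eq:W}
W=e^{\epsilon(1+|\br|)}\max_i(1/o_i^*)\quad\text{satisfies}\quad\int K^2W^\nu\,dF<\infty.
\end{equation}

Take pairs $(\xi,u)\in\cA_N$ along any subsequence of $N$. By Step 1, along a further subsequence $\xi\to\xi^\dagger$, where only $\alpha_{0m}^\dagger$ and $\alpha_{1m}^\dagger$ may be infinite. The functions $c$ and $h$ extend continuously to such points, because $a\ge f_{01}+f_{11}>0$. By \eqref{eq:log} and bounded convergence, $c^\dagger=c^*$ $F$-almost everywhere. Passing to the limit in \eqref{eq:key}, we find constants $\delta_i$ such that, almost everywhere,
\begin{equation}\label{eq:delta}
o_i^\dagger=o_i^*+\delta_i,\qquad h_i^\dagger-h_i^*=c_{i1}^*(1/o_i^\dagger-1/o_i^*).
\end{equation}
By continuity, the first identity holds on the whole support of $\br(Y)$, and hence at every $Y_j$.

Feasibility and the weighted law give
\[
N^{-1}\sum_ju_j\Delta_jh_i(Y_j;\xi)=N^{-1}\sum_ju_j(1-\Delta_j)I(G_j=i)\to P\Delta h_i^*.
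\]
On the left, replace $h_i$ by $\min(h_i,b)$, apply the weighted law, and let the integer $b$ tend to infinity. This gives $P\Delta h_i^\dagger\le P\Delta h_i^*$, so $\delta_i\ge0$ by \eqref{eq:delta}.

It follows from \eqref{eq:key} that eventually $h_i\le1/o_i\le e^{\epsilon(1+|\br|)}/o_i^\dagger\le W$ at every $Y_j$. In the limit, the truncation therefore loses at most $P\{WI(W>b)\}$, which tends to zero as $b\to\infty$. Thus $P\Delta h_i^\dagger=P\Delta h_i^*$, so $\delta_i=0$ and $h^\dagger=h^*$. By \eqref{eq:pred} and A2, $\xi^\dagger=\xi^*$. Hence $\xi\to\xi^*$ uniformly on $\cA_N$.

\medskip\noindent\emph{Step 4: the rate.}
Let $L(\xi)\ge L(\xi_N)$ and $t=N^{1/2}(\xi-\xi_N)$. Choose $u$ of the form \eqref{eq:u} with $T(u)\le\cE(\xi)+1$. Since $\cE(\xi_N)=O_p(1)$, all such pairs lie in $\cA_N$ with probability tending to one. By Step 3 and \eqref{eq:lc},
\begin{equation}\label{eq:rate}
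T(u)+\tfrac12t^\top Jt\le\cE(\xi_N)+1+t^\top U_N+o(1)|t|^2.
\end{equation}
Near $\xi^*$, the derivative of $Z$ has envelope $CKW$. Feasibility, \eqref{eq:W} and the weighted law thus give
\[
0=N^{-1/2}\sum_ju_jZ_j(\xi)=V_N+N^{-1/2}\sum_j(u_j-1)Z_j(\xi_N)+\{B+o(1)\}t.
\]
Here $|Z(\xi_N)|\le C|Z^*|$, and $P|Z^*|^{1+\nu}<\infty$ because $a^*h_i^*\le1$ and $h_i^*\le W$. As $1+\nu>2$, the middle term has norm at most $CT(u)^{1/2}$, by \eqref{eq:cs}, \eqref{eq:log} and (L2). So $|Bt|^2\le C|V_N|^2+CT(u)+o(1)|t|^2$. Together with \eqref{eq:rate}, this gives
\[
t^\top\Omega t\le O_p(1)(1+|t|)+o(1)|t|^2
\]
uniformly in $\xi$, and Lemma~\ref{lem:pd} yields $t=O_p(1)$. \qed

\medskip
Two variants of Theorem~\ref{thm} follow from this proof. First, the limit is unchanged if $(\theta,\varphi,\eta)$ is confined to a set having the true value in its interior. Indeed, with probability tending to one, every $\psi$ whose log-likelihood is within $1$ of either supremum corresponds, with $\lambda_1=N_1/N$, to a pair in $\cA_N$. Steps 2 and 3 then show that $\theta_1$, $\varphi$, $\theta_0=\gamma-\gamma_N$ and $1-\eta_i=N_i^{-1}\sum_ju_j(1-\Delta_j)I(G_j=i)$ converge to their true values.

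Second, suppose that $\br$ is scalar, that the support of $\br(Y)$ has at least three points, and that $\beta_0^*,\beta_1^*\ne0$. Then A3 can be weakened to \eqref{eq:min}, which involves only the true parameter. Indeed, $\log(o_i^*+\delta_i)$ is strictly convex or strictly concave in $\br$ unless $\delta_i=0$, whereas $\log o_i^\dagger$ is affine. So \eqref{eq:delta} gives $\delta_i=0$ at once. The same argument applied to $\dot o_i/o_i^*=-\dot\kappa_i/o_i^*$ in Lemma~\ref{lem:pd} shows that $J$ is positive definite, and \eqref{eq:rate} alone then gives the rate. The envelope $W$ is not needed in this case.

\section{Concluding Remarks}\label{sec:end}

We have derived the chi-square limit of the ELR statistic of \cite{WYWL} from an exact decomposition of its likelihood. The conditional score and the moment constraints are uncorrelated, so their information adds. Fixing the two sample sizes changes the covariance only in the direction of the intercept, which the test does not involve.

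Two directions seem worth pursuing. With several populations, the same changes of variables apply to a multinomial logistic model for the sample label, which suggests a proof along the same lines. It would also be useful to know whether the two moment conditions in \eqref{eq:min} suffice for the global statistic with an arbitrary basis $\br$.

\end{document}
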